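\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newtheorem{note}{Note}

\begin{document}
\title{Global Memory versus Composite Rate in Hierarchical Coded Caching with Many Mirrors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-layer coded caching, a server with $N$ files reaches its users through $K_1$ mirrors, with $K_2$ users per mirror. We ask for the smallest composite rate $R_1+K_1R_2$ that a given global memory can achieve, and where that memory should be placed. We take $N\ge K_1K_2$, fix $K_2\ge2$ and a global memory of $\tau K_1$ copies of the library with $0<\tau\le K_2-1$, and let $K_1$ grow. Under uncoded placement and arbitrary delivery, we find the optimum up to an additive constant. It is $K_1$ times the Maddah-Ali--Niesen rate for $K_2$ users, plus explicit terms of orders $K_1^{1/2}$, $K_1^{1/3}$ and $K_1^{1/6}$, the last two of which vanish for integer $\tau$. A new scheme with no memory at the mirrors attains it. For arbitrary coded placement, we prove that a term of order $\sqrt{K_1}$ is unavoidable if $\tau\le1$ or $\lceil\tau\rceil\ge K_2/2$, which always holds for $K_2\le4$. In the same range, if the mirrors have no memory, an optimal $R_2$ forces $R_1$ to grow linearly in $K_1$, although a bounded $R_1$ is achievable.
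\end{abstract}

\section{Introduction and Background}
Coded caching uses the contents of caches to make one transmission useful to several users. The Maddah-Ali--Niesen (MN) scheme \cite{MN} does this on a single shared link, and \cite{KNMD} extended the idea to networks with a layer of mirrors between the server and the users. Such a network has two cache sizes and two rates. Pandey, Rajput and Rajan \cite{PRR} proposed to compare schemes by two totals, the global memory and the composite rate.

These totals also define an optimization problem: given the global memory, choose its division between the layers, and the code, to minimize the composite rate. The second-layer rate is counted $K_1$ times, so it must be very close to its minimum. The problem is then to understand how much server traffic is saved by a small sacrifice in the second layer. This paper answers that question for networks with many mirrors.

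\subsection{System model}
The server holds independent uniform files $W_1,\dots,W_N$ of $F$ bits each. There are $K=K_1K_2$ users. Mirror $m\in[K_1]$ serves the users in $S_m=\{(m-1)K_2+1,\dots,mK_2\}$, and we call a mirror with its users a \emph{cell}. Throughout, $N\ge K$ and $K_2\ge2$.
\begin{enumerate}
\item \emph{Placement phase:} Mirror $m$ stores $\Lambda_m$ and user $k$ stores $Z_k$. These are functions of the files, of at most $M_1F$ and $M_2F$ bits, where $M_1,M_2\in[0,N]$. The placement is \emph{uncoded} if every cache is a subset of the bits of the files.
\item \emph{Delivery phase:} User $k$ requests $W_{d_k}$. The server broadcasts a message $X$ of at most $R_1F$ bits to the mirrors. Mirror $m$ broadcasts to $S_m$ a function $Y_m$ of $(X,\Lambda_m)$, of at most $R_2F$ bits. These functions may depend on the demands. For every demand vector, each user $k\in S_m$ must recover $W_{d_k}$ from $(Y_m,Z_k)$ with error probability tending to zero as $F\to\infty$.
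\end{enumerate}
Following \cite{PRR}, the global memory is $\overline M=K_1M_1+KM_2$ and the composite rate is $\overline R=R_1+K_1R_2$. We measure the global memory by the number of library copies per cell,
\[
\tau=\frac{\overline M}{K_1N}=\frac{M_1+K_2M_2}{N}.
\]
Let $\overline R^*(\tau)$ be the infimum of $\overline R$ over all schemes and all pairs $(M_1,M_2)$ with this value of $\tau$. Let $\overline R^*_u(\tau)$ be the same infimum under uncoded placement, with no restriction on the delivery.

\subsection{Prior Work}
Karamchandani, Niesen, Maddah-Ali and Diggavi \cite{KNMD} characterized the region of $(R_1,R_2)$ within constant multiplicative and additive gaps. Up to these gaps both rates can be minimized together, and they conjectured that this is only approximately true. Liu, Zhang and Xie studied the tension between the rates for one mirror and two users (see \cite[Sec.~V]{PRR}). Wang et al.\ \cite{WWCY} concatenated two MN schemes, and Kong, Wu and Cheng \cite{KWC} generalized this construction. The latter also found the optimal $R_1$ under uncoded placement at certain memory pairs. The papers \cite{PRR,PRR2} give schemes with coded placement and evaluate their composite rates, but give no lower bounds.

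For a single link, the MN scheme is optimal under uncoded placement when there are at least as many files as users \cite{WTP,YMA1}. For large libraries it is known to be optimal among all schemes in part of the memory range \cite{YMA2}. Applied to each cell, these results give the leading term of our lower bounds. They say nothing about the server's contribution.

\subsection{Our Contributions}
Fix $K_2$ and $0<\tau\le K_2-1$, and let $K_1\to\infty$. Let $r(\tau)$ be the MN rate for $K_2$ users who together store $\tau$ copies of the library.
\begin{itemize}
\item We give a scheme with no mirror memory in which $R_2$ approaches $r(\tau)$ while $R_1=O(\sqrt{K_1})$ (Theorem~\ref{thm:scheme} and Section~\ref{sec:sharing}). Its delivery is that of the decentralized scheme of \cite{MNdec}. The new ingredient is the placement.
\item We determine $\overline R_u^*(\tau)$ up to an additive constant (Theorem~\ref{thm:uncoded}). A scheme with uncoded placement can come within a constant of the optimum only if all its mirrors together hold $O(1)$ of the $\tau K_1$ library copies. The converse builds on the acyclic index coding bound of \cite{WTP,YMA1}, and describes what a mirror's message must contain when that bound is nearly tight.
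\item If $\tau\le1$ or $\lceil\tau\rceil\ge K_2/2$, we prove that $\overline R^*(\tau)=K_1r(\tau)+\Theta(\sqrt{K_1})$, allowing arbitrary nonlinear placement. In this range we also show that the tension between the layers is unbounded (Theorem~\ref{thm:coded}). The proof combines the entropy chains of \cite{YMA2} with a new inequality that involves the server's rate.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:scheme} describes the scheme. Sections~\ref{sec:uncoded} and~\ref{sec:coded} state the results for uncoded and coded placement, and Section~\ref{sec:compare} compares them with earlier work. Section~\ref{sec:conclusion} concludes. The lower bounds are proved in Appendices A and B.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $W_A=(W_n)_{n\in A}$ and $Z_A=(Z_k)_{k\in A}$. Asymptotic notation refers to $K_1\to\infty$, with constants that depend only on $K_2$ and $\tau$, and not on $N$. Put
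\[
r_j=\frac{K_2-j}{j+1},\qquad 0\le j\le K_2 .
\]
The function $r$ is the piecewise linear interpolation of these values. For $0<\tau\le K_2-1$, define
\[
s=\lceil\tau\rceil,\qquad w=\tau-s+1\in(0,1],\qquad
\lambda=\frac{K_2+1}{s(s+1)},\qquad \gamma=\frac{2\lambda}{s+2}<\lambda .
\]
The line $\ell(x)=r_s-\lambda(x-s)$ agrees with $r$ on $[s-1,s]$, and
\begin{equation}\label{eq:gap}
r_j-\ell(j)=\lambda\,\frac{(j-s)(j-s+1)}{j+1}.
\end{equation}
This is $0$ for $j\in\{s-1,s\}$, equals $\gamma$ for $j=s+1$, and is at least $\gamma$ for all other $j$. Finally, let
\[
P=\sqrt{\gamma r_sK_1},\qquad Q=(2\gamma r_sr_{s-1}K_1)^{1/3},\qquad
T=\tfrac32Q-\sqrt{2r_{s-1}Q}.
\]
Then $Q^3=2r_{s-1}P^2$, and hence $2r_{s-1}P/Q=\sqrt{2r_{s-1}Q}$.

\section{Proposed Scheme without Mirror Memory}\label{sec:scheme}
The scheme is specified by a probability vector $\pi=(\pi_0,\dots,\pi_{K_2})$. Here $\pi_j$ is the fraction of each file that is cached by exactly $j$ users of a given cell.

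\begin{thm}\label{thm:scheme}
Suppose that $\rho\ge0$ and $r_j\pi_j\le\rho\,\pi_{j+1}$ for $0\le j<K_2$. Then there is a scheme with uncoded placement and
\[
M_1=0,\qquad \frac{K_2M_2}{N}=\sum_j j\pi_j,\qquad R_1\le\rho,\qquad R_2=\sum_j\pi_jr_j .
\]
\end{thm}
The next four subsections prove the theorem. Rounding of subfile sizes is negligible as $F\to\infty$.

\subsection{Placement phase}
Let $\sigma_j=\pi_j/\binom{K_2}{j}$, and for $S\subseteq[K]$ let $\sigma(S)=\prod_{m}\sigma_{|S\cap S_m|}$. The numbers $\sigma(S)$ sum to one. Split $W_n$ into subfiles $W_{n,S}$ of $\sigma(S)F$ bits. The mirrors store nothing, and
\[
Z_k=\{W_{n,S}: k\in S,\ n\in[N]\}.
\]
Each user stores a fraction $\sum_jj\pi_j/K_2$ of every file.

\subsection{Delivery phase}
\noindent\textbf{Server to mirrors:} For every nonempty $U\subseteq[K]$, the server sends
\[
X_U=\bigoplus_{k\in U}W_{d_k,U\setminus\{k\}},
\]
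where shorter subfiles are padded with zeros at the end.

\noindent\textbf{Mirror to users:} For every $U$ that meets $S_m$, mirror $m$ forwards the first $\sigma(U\setminus\{k\})F$ bits of $X_U$, where $k\in U\cap S_m$. This length is the same for all such $k$.

\subsection{Proof of correctness}
Let $k\notin S$ and $U=S\cup\{k\}$. User $k$ has every summand of $X_U$ except $W_{d_k,S}$. It receives a prefix of $X_U$ as long as this subfile, so it recovers the subfile.

\subsection{Rate}
Since $\binom{K_2}{j+1}=r_j\binom{K_2}{j}$, the hypothesis says that $\sigma_j\le\rho\sigma_{j+1}$. Thus $\sigma(U\setminus\{k\})\le\rho\,\sigma(U)$ for every $k\in U$, and
\[
R_1\le\rho\sum_U\sigma(U)=\rho .
\]
For mirror $m$, sum first over $U\setminus S_m$. The factors of the other cells sum to one, so
\[
R_2=\sum_{j<K_2}\binom{K_2}{j+1}\sigma_j=\sum_j\pi_jr_j .
\]
This proves Theorem~\ref{thm:scheme}.

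\subsection{Memory Sharing}\label{sec:sharing}
Let $\pi^{i,\rho}$ be the vector with $\pi_j=0$ for $j<i$, and with $\pi_j$ proportional to $\binom{K_2}{j}\rho^{-j}$ for $j\ge i$. It satisfies the hypothesis of Theorem~\ref{thm:scheme}. It describes decentralized placement with caching probability $1/(1+\rho)$, conditioned on every cell holding at least $i$ copies of every bit.

If $\pi$ has mean $\tau'$, the composite rate is $K_1\ell(\tau')+E$, where
\[
E=R_1+K_1\sum_j\pi_j\bigl(r_j-\ell(j)\bigr).
\]
We use two vectors, and evaluate $E$ by \eqref{eq:gap}.
\begin{itemize}
\item For $\pi^{s,P}$, we have $\pi_{s+1}=r_s/P+O(P^{-2})$, and later entries are $O(P^{-2})$. The mean is $\tau_1=s+O(1/P)$ with $\tau_1>s$, and
\[
E_1\le P+\gamma r_sK_1/P+O(1)=2P+O(1).
\]
\item For $\pi^{s-1,Q}$, we have $\pi_s=r_{s-1}/Q+O(Q^{-2})$ and $\pi_{s+1}=r_{s-1}r_s/Q^2+O(Q^{-3})$, and later entries are $O(Q^{-3})$. The mean is $\tau_2=s-1+r_{s-1}/Q+O(Q^{-2})$, and
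\[
E_2\le Q+\gamma r_sr_{s-1}K_1/Q^2+O(1)=\tfrac32Q+O(1).
\]
\end{itemize}
For large $K_1$ we have $\tau_2\le\tau\le\tau_1$. Use the second vector on a fraction
\[
\alpha=\frac{\tau_1-\tau}{\tau_1-\tau_2}=(1-w)\Bigl(1+\frac{r_{s-1}}Q\Bigr)+O(1/P)
\]
of each file, and the first vector on the rest. The global memory is then exactly $K_1N\tau$, and
\begin{equation}\label{eq:upper}
\overline R\le K_1r(\tau)+2P-\alpha\bigl(2P-\tfrac32Q\bigr)+O(1)
=K_1r(\tau)+2wP+(1-w)T+O(1).
\end{equation}

\begin{example}\label{ex}
Let $K_2=2$, $\tau=1$ and $K_1\ge8$. Take $\epsilon=1/\sqrt{2K_1}$, $\pi=(\epsilon,1-2\epsilon,\epsilon)$ and $\rho=1/(2\epsilon)-1$. Then $R_2=\frac12+\epsilon$ and
\[
\overline R\le K_1/2+\sqrt{2K_1}-1 .
\]
The caches of the two users in a cell overlap in a fraction $\epsilon$ of the library. This overlap lets them cancel the subfiles meant for other cells.
\end{example}

\section{Optimality under Uncoded Placement}\label{sec:uncoded}
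Every term of \eqref{eq:upper} is best possible under uncoded placement.

\begin{thm}\label{thm:uncoded}
Fix $K_2\ge2$ and $0<\tau\le K_2-1$. As $K_1\to\infty$, uniformly in $N\ge K$,
\begin{equation}\label{eq:main}
\overline R_u^*(\tau)=K_1r(\tau)+2w\sqrt{\gamma r_sK_1}
+(1-w)\Bigl(\tfrac32Q-\sqrt{2r_{s-1}Q}\Bigr)+O(1),
\end{equation}
where $Q=(2\gamma r_sr_{s-1}K_1)^{1/3}$. Moreover, every scheme with uncoded placement and global memory $K_1N\tau$ satisfies
\begin{equation}\label{eq:penalty}
\overline R\ge\overline R_u^*(\tau)+(\lambda-\gamma)\frac{K_1M_1}{N}-O(1).
\end{equation}
\end{thm}
The lower bounds are proved in Appendix A. By \eqref{eq:penalty}, such a scheme can be within a constant of the optimum only if $K_1M_1=O(N)$.

The following heuristic explains why mirror memory loses. A packet that serves $s+1$ users of a cell can also carry bits for other cells, provided that those bits are known to the mirror or to all $s+1$ users. At fixed global memory, making a fraction $\epsilon$ of the library known in these two ways raises $R_2$ by $\lambda\epsilon$ and $\gamma\epsilon$, respectively. The second way is always cheaper.

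\begin{example}
For $K_2=2$, Theorem~\ref{thm:uncoded} shows that Example~\ref{ex} is within a constant of $\overline R_u^*(1)$. It also gives
\[
\overline R_u^*(\tfrac12)=\tfrac54K_1+\tfrac12(2K_1)^{1/2}+\tfrac34(2K_1)^{1/3}-(2K_1)^{1/6}+O(1).
\]
\end{example}

\begin{note}
For $K_2-1<\tau\le K_2$, both $\overline R^*$ and $\overline R_u^*$ equal $K_1r(\tau)+O(1)$. The cut-set bound \cite{MN} gives $R_2\ge1-M_2/N\ge r(\tau)$. Conversely, apply Theorem~\ref{thm:scheme} with $\pi_{K_2-1}=K_2-\tau$, $\pi_{K_2}=1-\pi_{K_2-1}$ and $\rho=\pi_{K_2-1}/(K_2\pi_{K_2})$.
\end{note}

\section{The Case of Coded Placement}\label{sec:coded}
We now allow the caches to hold arbitrary functions of the files.

\begin{thm}\label{thm:coded}
Fix $K_2\ge2$ and $0<\tau\le K_2-1$, and suppose that $s=1$ or $s\ge K_2/2$. The following hold as $K_1\to\infty$, uniformly in $N\ge K$.
\begin{enumerate}
\item[(a)] We have
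\[
\frac{wr_s}{16K_2^5}\sqrt{K_1}-O(1)\le\overline R^*(\tau)-K_1r(\tau)\le\bigl(2w\sqrt{\gamma r_s}+o(1)\bigr)\sqrt{K_1}.
\]
\item[(b)] Every scheme with $M_1=0$, $M_2=N\tau/K_2$ and $R_2=r(\tau)$ has $R_1=\Omega(K_1)$.
\end{enumerate}
\end{thm}
The condition on $s$ always holds for $K_2\le4$. The proof is in Appendix B, and its idea is as follows. If $R_1$ and $M_1$ are small, the messages of a typical mirror reveal little about the files requested in its cell. They are in effect encrypted by the other files, much as keys are used in secure delivery \cite{STC}. The users must then hold the keys, and we show that this raises $R_2$.

\section{Comparison with the State of the Art}\label{sec:compare}
We call $\overline R-K_1r(\tau)$ the \emph{excess} of a scheme, and keep $0<\tau\le K_2-1$ fixed.

\subsection{Comparison with the scheme of \cite{PRR}}
The main scheme of \cite{PRR} has parameters $t$ and $\alpha$, and includes the first scheme of \cite{KWC}. Its memories satisfy
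\[
\frac{M_1}{N}=(1-\alpha)(t/K)^{K_2}+o(1),\qquad \frac{M_1+M_2}{N}=(1-\alpha)\,t/K+o(1).
\]
Hence $M_1/N\ge(\tau/K_2)^{K_2}-o(1)$, and by convexity this persists under memory sharing. The users' caches are uncoded, so $R_2\ge\ell(\tau-M_1/N)=r(\tau)+\lambda M_1/N$ by \cite{WTP,YMA1}. The excess is therefore linear in $K_1$, against $O(\sqrt{K_1})$ in \eqref{eq:upper}.

\subsection{Comparison with concatenated MN schemes}
For an integer $a=K_1M_1/N$, the concatenation of two MN schemes \cite{WWCY}, \cite[Theorem~3]{KWC} has
\[
R_2=r(\tau-a/K_1),\qquad R_1=\frac{K_1-a}{a+1}R_2 .
\]
The best $a$ gives the excess $(2+o(1))\sqrt{\lambda r(\tau)K_1}$. So the order $\sqrt{K_1}$ can already be reached by tuning a known scheme. Its coefficient exceeds that of \eqref{eq:main} by the factor
\[
\frac1w\sqrt{\frac{(s+2)\,r(\tau)}{2r_s}}\ \ge\ \sqrt{\frac{s+2}{2}} .
\]

\subsection{Comparison with the bounds of \cite{KNMD}}
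For the memories in Theorem~\ref{thm:coded}(b) and large $K_1$, the minimum of $R_2$ is $r(\tau)$ by \cite{YMA2}. The minimum of $R_1$ is at most $K_2/\tau-1$, by Theorem~\ref{thm:scheme} with $\pi^{0,K_2/\tau-1}$. By \cite{KNMD}, both rates can be within constant gaps of their minima at once. Theorem~\ref{thm:coded}(b) shows that if $R_2$ is exactly minimal, then $R_1$ loses a factor of order $K_1$, whatever the code.

\section{Conclusion}\label{sec:conclusion}
For fixed $K_2$ and $\tau$, and $N\ge K$, we found the optimal composite rate under uncoded placement up to an additive constant. A scheme that puts all the memory at the users attains it. Coded placement cannot remove the square-root term in the range of Theorem~\ref{thm:coded}. We have not determined whether it can reduce the coefficient of that term. Our bound for coded placement also leaves out $1<\tau\le\lceil K_2/2\rceil-1$, a range that is nonempty for $K_2\ge5$.

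\section*{Appendix A: Proof of Theorem~\ref{thm:uncoded}}
In both appendices, entropies are divided by $F$. We omit the terms from Fano's inequality. Their number does not depend on $F$, so they vanish as $F\to\infty$.

Consider a scheme with uncoded placement. By adding bits to the caches, we may assume that all of them are full. We identify a set $B$ of bit positions with its contents, and write $\|B\|=|B|/F$. For a bit $x$, let $j_m(x)$ be the number of users in $S_m$ that cache it. Let $i_m(x)$ be $1$ if mirror $m$ caches it, and $0$ otherwise.

\subsection*{A. The message of one mirror}
Fix a demand vector with distinct entries. A bit is \emph{wanted in cell $m$} if it lies in $W_{d_k}\setminus Z_k$ for some $k\in S_m$. For a set of bits $B$, define
\[
e_m(B)=\frac1F\sum_{\substack{x\in B\\ x\text{ wanted in cell }m}}\frac1{j_m(x)+1},
\qquad \delta_m=R_2-e_m(W_{[N]}).
\]
Let $U_k=Z_k\cup W_{d_k}$ be the set of bits that user $k$ holds after decoding. Let $\mathcal U_{m,j}$ be the set of bits that lie in at least $j$ of the sets $U_k$, $k\in S_m$.

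\begin{lem}\label{lem:cell}
We have $\delta_m\ge0$. For every $j\in[K_2]$ and every set of bits $C$,
\[
I(Y_m;\mathcal U_{m,j}\mid C)\ge e_m(\mathcal U_{m,j}\setminus C)-K_2\delta_m .
\]
\end{lem}
\begin{proof}
Put $g(B)=I(Y_m;B)=\|B\|-H(B\mid Y_m)$. Entropy is submodular, so $g$ is supermodular.

Order the users of $S_m$. Let $A$ consist of the bits wanted in cell $m$ whose requester precedes every user of $S_m$ that caches them. Given $Y_m$ and the complement $A^c$, the users can be decoded in this order, because each cache lies in the union of $A^c$ and the files decoded earlier. Hence $H(Y_m\mid A^c)\ge\|A\|$, and
\[
g(B)\le I(Y_m;A^c)+\|B\cap A\|\le R_2-\|A\|+\|B\cap A\| .
\]
Under a uniformly random order, a wanted bit $x$ lies in $A$ with probability $1/(j_m(x)+1)$. Averaging gives
\begin{equation}\label{eq:gupper}
g(B)\le e_m(B)+\delta_m\qquad\text{for all }B.
\end{equation}
Taking $B=\emptyset$ shows that $\delta_m\ge0$.

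Decodability gives $g(U_k)\ge\|W_{d_k}\setminus Z_k\|$. In the family $(U_k)_{k\in S_m}$, repeatedly replace two incomparable sets by their union and intersection. This preserves the number of sets that contain each bit, and does not decrease the sum of the values of $g$. The process stops, since the sum of the squared sizes increases. It ends with a chain, which must be $\mathcal U_{m,1}\supseteq\dots\supseteq\mathcal U_{m,K_2}$. Thus
\[
\sum_{j=1}^{K_2} g(\mathcal U_{m,j})\ge\sum_{k\in S_m}\|W_{d_k}\setminus Z_k\|=\sum_{j=1}^{K_2}e_m(\mathcal U_{m,j}),
\]
where the equality holds because a wanted bit $x$ lies in exactly $j_m(x)+1$ of the sets. Applying \eqref{eq:gupper} to all terms but one, we get $g(\mathcal U)\ge e_m(\mathcal U)-(K_2-1)\delta_m$ for $\mathcal U=\mathcal U_{m,j}$. By supermodularity and \eqref{eq:gupper},
\[
I(Y_m;\mathcal U\mid C)=g(\mathcal U\cup C)-g(C)\ge g(\mathcal U)-g(\mathcal U\cap C)\ge e_m(\mathcal U\setminus C)-K_2\delta_m .\qedhere
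\]
\end{proof}

\subsection*{B. Combining the cells}
Visit distinct cells $m_1,m_2,\dots$ with thresholds $h_1,h_2,\ldots\in[K_2]$. Put $\mathcal V_i=\mathcal U_{m_i,h_i}$ and
\[
C_i=\Lambda_{m_1}\cup\dots\cup\Lambda_{m_i}\cup\mathcal V_1\cup\dots\cup\mathcal V_{i-1}.
\]
The message $Y_{m_i}$ is a function of $(X,C_i)$. The chain rule and Lemma~\ref{lem:cell} give
\begin{equation}\label{eq:chain}
R_1\ge\sum_iI(X;\mathcal V_i\mid C_i)\ge\sum_ie_{m_i}(\mathcal V_i\setminus C_i)-K_2\sum_i\delta_{m_i}.
\end{equation}

We choose the visits at random. Let $p=1/(2K_2)$, and let $\xi\in[0,p]$ be a random variable to be specified later. Independently, give the cells independent exponential clocks of mean one. Visit the cells in the order of their clocks. Use the threshold $s+1$ for clocks in $[0,\xi]$ and the threshold $s$ for clocks in $(\xi,\xi+p]$, and then stop.

Each cell is visited with probability at most $2p=1/K_2$. So the term subtracted in \eqref{eq:chain} has expectation at most $\sum_m\delta_m=K_1R_2-\sum_me_m(W_{[N]})$. Therefore
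\begin{equation}\label{eq:combined}
\overline R\ge\sum_me_m(W_{[N]})+\mathbb E\sum_ie_{m_i}(\mathcal V_i\setminus C_i).
\end{equation}

Now average over all demand vectors with distinct entries. A bit $x$ is wanted in cell $m$ with probability $(K_2-j_m(x))/N$, so its expected weight in $e_m$ is $r_{j_m(x)}/(NF)$. For this bit, divide the cells into four classes, and use the name of each class for its size as well:
\begin{align*}
a&:\ i_m=0,\ j_m=s; & b&:\ i_m=1\text{ or }j_m>s;\\
c&:\ i_m=0,\ j_m=s-1; & b'&:\ i_m=0,\ j_m<s-1 .
\end{align*}
Let $\beta=b+1$. If $x$ is wanted in cell $m$, no other cell requests its file. For $m'\ne m$ we then have $x\in\mathcal U_{m',j}$ exactly when $j_{m'}(x)\ge j$. We keep two kinds of contributions of $x$ to the last sum in \eqref{eq:combined}.
\begin{itemize}
\item A cell of class $a$ in which $x$ is wanted counts $x$ if its clock is $u\le\xi$ and no cell of class $b$ comes earlier. This event has probability
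\[
\int_0^\xi e^{-\beta u}\,du=\frac{1-e^{-\beta\xi}}{\beta}.
\]
\item A cell of class $c$ in which $x$ is wanted counts $x$ if its clock is $u\in(\xi,\xi+p]$, no cell of class $b$ comes earlier, and no clock of class $a$ lies in $(\xi,u)$. A given clock avoids $(\xi,u)$ with probability at least $e^{-(u-\xi)}$. So this event has probability at least
\[
\int_\xi^{\xi+p}e^{-\beta u-a(u-\xi)}\,du=e^{-\beta\xi}\,\frac{1-e^{-p(a+\beta)}}{a+\beta}.
\]
\end{itemize}
For the first sum in \eqref{eq:combined}, equation \eqref{eq:gap} gives
\[
\sum_mr_{j_m}\ge\sum_m\ell(i_m+j_m)+(\lambda-\gamma)\sum_mi_m+\gamma(b+b').
\]
Let $\mathbb E_x$ denote the average over the $NF$ bits. Then $\mathbb E_xi_m=M_1/N$ and $\mathbb E_x(i_m+j_m)=\tau$. Hence
\begin{equation}\label{eq:perbit}
\overline R\ge K_1r(\tau)+(\lambda-\gamma)\frac{K_1M_1}N+\mathbb E_xf,
\end{equation}
where, with $\vartheta=\mathbb E_\xi\, e^{-\beta\xi}$,
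\begin{equation}\label{eq:f}
f=\gamma(b+b')+(1-\vartheta)\frac{r_sa}{\beta}+\vartheta\,\frac{r_{s-1}c}{a+\beta}\bigl(1-e^{-p(a+\beta)}\bigr).
\end{equation}

\subsection*{C. The contribution of one bit}
\begin{lem}\label{lem:bit}
For large $K_1$, the law of $\xi$ can be chosen so that, uniformly over nonnegative integers with $a+b+c+b'=K_1$,
\[
f\ge T+(2P-T)\,\frac{a+(K_2+1)b}{K_1}-O(1).
\]
\end{lem}
\begin{proof}
Put
\[
a_0=\frac{r_{s-1}K_1}{Q},\qquad\beta_0=\frac{Q}{2\gamma},\qquad\xi_0=K_1^{-2/5},\qquad\theta=\tfrac12e^{\beta_0\xi_0}.
\]
Note that $Q\xi_0\to0$ and $P\xi_0=\Theta(K_1^{1/10})$. For large $K_1$ we have $\theta\le2/3$, $\xi_0\le p$ and $0\le T\le2P$. Let $\xi=\xi_0$ with probability $\theta$, and let $\xi=p$ otherwise. Then
\begin{equation}\label{eq:theta}
\vartheta=\tfrac12e^{-(\beta-\beta_0)\xi_0}+(1-\theta)e^{-p\beta},
\qquad 1-\vartheta\ge\eta:=\frac{1-e^{-p}}3 .
\end{equation}
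The claimed bound is at most $2(K_2+1)P$, and $f\ge\gamma(b+b')$. So we may assume that $b+b'=O(P)$. Then $Pb/K_1=O(1)$, and it is enough to prove $f\ge G-O(1)$, where
\[
G=T+(2P-T)\,a/K_1 .
\]

\emph{Case 1: $\sqrt{\eta\gamma r_sa}\ge\frac32Q$ and $\beta\le\eta P/(4\gamma)$.} By the inequality of arithmetic and geometric means,
\[
f+\gamma\ge\Bigl(\gamma\beta+\frac{\eta r_sa}{2\beta}\Bigr)+\frac{\eta r_sa}{2\beta}
\ge\sqrt{2\eta\gamma r_sa}+\frac{2Pa}{K_1}\ge G .
\]

\emph{Case 2: $\sqrt{\eta\gamma r_sa}\ge\frac32Q$ and $\beta>\eta P/(4\gamma)$.} Here $\vartheta\le e^{-\beta\xi_0}=O(1/K_1)$. With $v=\sqrt{a/K_1}\le1$,
\[
f\ge\gamma\beta+\frac{r_sa}\beta-O(1)\ge2Pv-O(1).
\]
Since $Pv\ge\frac32Q\ge T$ and $v(1-v)^2\ge0$, we have $2Pv\ge2Pv^2+Pv(1-v^2)\ge G$.

\emph{Case 3: $\sqrt{\eta\gamma r_sa}<\frac32Q$.} Now $a=O(Q^2)$, $a_0=\Theta(Q^2)$ and $Ta/K_1=O(1)$. Since $2Pa_0/K_1=\sqrt{2r_{s-1}Q}$,
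\begin{equation}\label{eq:G}
G=\tfrac32Q+\sqrt{2r_{s-1}Q}\,(a/a_0-1)+O(1).
\end{equation}
In particular $G\le2Q$ for large $K_1$, so we may assume that $f\le2Q$. The first term of \eqref{eq:f} then gives $\beta=O(Q)$, and \eqref{eq:theta} gives $\vartheta\ge1/3$. Also $c=K_1-O(Q^2)$. The third term of \eqref{eq:f} now forces $a=\Omega(Q^2)$, and then the second forces $\beta=\Omega(Q)$.

Thus $\beta=\beta_0e^y$ and $a=a_0e^z$ with $y$ and $z$ bounded. We have
\[
\gamma\beta=\frac Q2e^y,\qquad\frac{r_sa}\beta=Qe^{z-y},\qquad
\frac{r_{s-1}c}{a+\beta}\bigl(1-e^{-p(a+\beta)}\bigr)=Qe^{-z}+O(1).
\]
By \eqref{eq:theta}, $\vartheta=\frac12+O(Q\xi_0|y|)+O(1/Q)$. Also $e^{-z}-e^{z-y}=O(|y|+|z|)$. Replacing $\vartheta$ by $\frac12$ in \eqref{eq:f} therefore gives
\[
f\ge\frac Q2\bigl(e^y+e^{z-y}+e^{-z}\bigr)-O(Q^2\xi_0)(y^2+z^2)-O(1).
\]
On a bounded interval, $e^u\ge1+u+\eta'u^2$ for a constant $\eta'>0$. The three exponents sum to zero, and $Q\xi_0\to0$. So for large $K_1$,
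\[
f\ge\tfrac32Q+\tfrac14\eta'Qz^2-O(1).
\]
By \eqref{eq:G}, $f-G\ge\frac14\eta'Qz^2-O(\sqrt Q\,|z|)-O(1)$. This quadratic in $\sqrt Q\,|z|$ is bounded below by a constant.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:uncoded}}]
For every bit, $\sum_m(i_m+j_m-s+1)\le a+(K_2+1)b$. The left side has average $K_1w$. Lemma~\ref{lem:bit} thus gives $\mathbb E_xf\ge2wP+(1-w)T-O(1)$. Together, \eqref{eq:perbit} and \eqref{eq:upper} now prove \eqref{eq:main} and \eqref{eq:penalty}.
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:coded}}
Assume that $s=1$ or $K_2/2\le s<K_2$, and consider any scheme with global memory $K_1N\tau$. Put
\[
\mu=M_2/N,\qquad\delta=R_2-\ell(K_2\mu).
\]
We use the following result of Yu, Maddah-Ali and Avestimehr. For such $s$ and $N>2K_2^2$, every single-link scheme with $K_2$ users and caches of size $\mu N$ has rate at least $\ell(K_2\mu)$. This is \cite[Theorem~2, Eq.~(21)]{YMA2} when $s=1$, and the first case of \cite[Theorem~4]{YMA2} with $n=s$ otherwise. Applied to one cell, it gives $\delta\ge0$.

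\begin{lem}\label{lem:coded}
Let $N>2K_2^2$, $q\in[K_1]$ and $L=\lfloor N/(2K_2^3q)\rfloor\ge1$. Then
\[
K_2^2N\delta+2K_2M_1+\frac{K_2LR_1}{q}\ \ge\ wr_sL-K_2^2 .
\]
\end{lem}
\begin{proof}
Split the files into equal parts. On each part, run the scheme under one relabeling of the files, the cells, and the users within cells, using every relabeling once. The parameters do not change, and all joint entropies become invariant under relabeling, as in \cite{Tian}. In particular, $\psi=I(Z_k;W_n)$ does not depend on $k$ or $n$. The files are independent, so $I(Z_k;W_A)\ge|A|\psi$. Hence
\begin{equation}\label{eq:psi}
\psi\le\mu,\qquad H(Z_k\mid W_A)\le M_2-|A|\psi\quad\text{for }A\subseteq[N].
\end{equation}

\emph{Step 1: the effect of the server's rate.}
Give the users $k$ of the first $q$ cells disjoint sets $A_k$ of $L$ files each, and let $D_m=\bigcup_{k\in S_m}A_k$. Consider $L$ demand vectors in which each of these users runs through its set $A_k$. All other users request one fixed file outside these sets. Let $\mathbf X$ and $\mathbf Y_m$ collect the $L$ messages of the server and of mirror $m$.

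Let $C\subseteq[N]$ be disjoint from $D_1\cup\dots\cup D_q$. By independence of the files,
\[
\sum_{m=1}^qI(\mathbf Y_m;W_{D_m}\mid W_C)
\le I(\mathbf X,\Lambda_1,\dots,\Lambda_q;W_{D_1\cup\dots\cup D_q}\mid W_C)\le LR_1+qM_1 .
\]
The terms on the left are equal by symmetry. Writing $\mathbf Y=\mathbf Y_1$ and $D=D_1$, we get
\[
I(\mathbf Y;W_D\mid W_C)\le\varepsilon:=LR_1/q+M_1 .
\]

From now on we use only the first cell. Let $k\in[K_2]$ and $A=(D\setminus A_k)\cup C$. User $k$ decodes $W_{A_k}$ from $(\mathbf Y,Z_k)$, so
\[
I(Z_k;W_{A_k}\mid\mathbf Y,W_A)=H(W_{A_k}\mid\mathbf Y,W_A)\ge L-\varepsilon .
\]
Put $J=(\mathbf Y,W_D)$ and $N'=N-K_2L\ge N/2$. With \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:discount}
H(Z_k\mid J,W_C)\le\Phi(\psi)-|C|\psi,\qquad
\Phi(\psi):=M_2-(K_2-1)L\psi-L+\varepsilon .
\end{equation}
We also have
\begin{equation}\label{eq:library}
H(W_{[N]}\mid J)\ge N'-LR_2,\qquad \Phi(\mu)=\mu N'-(1-\mu)L+\varepsilon .
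\end{equation}
The next two steps insert these estimates into the entropy chains of \cite{YMA2}. In each case we prove that
\begin{equation}\label{eq:target}
\kappa\,\delta\ge L\bigl(K_2(1-\mu)-sR_2\bigr)-K_2\varepsilon-K_2^2
\end{equation}
for some $\kappa$ with $0<\kappa\le\binom{K_2}2N$.

\emph{Step 2: the case $s=1$.}
Let user $j$ request $W_j$ for $j\in[K_2]$. The chain rule and decodability give
\[
R_2\ge\sum_{j=1}^{K_2}H_j,\qquad H_j=H(W_j\mid Z_{[j]},W_{[j-1]}).
\]
Here $H_1=1-\psi$. Since $|D|\ge K_2$, symmetry and subadditivity give
\[
N'H_j\ge H(W_{[N]}\mid Z_{[j]},W_D).
\]
For $1<j<K_2$, the right side is at least $N'-j(M_2-K_2L\psi)$ by \eqref{eq:psi}. For $j=K_2$, condition also on $\mathbf Y$ and use \eqref{eq:discount} and \eqref{eq:library}. Summing,
\[
N'R_2\ge N'(1-\psi)+\sum_{j=2}^{K_2-1}\bigl(N'-j(M_2-K_2L\psi)\bigr)+N'-LR_2-K_2\Phi(\psi).
\]
The coefficient of $\psi$ on the right is at most $-N'+K_2^3L\le0$. We may therefore replace $\psi$ by $\mu$. Since $\sum_{j=1}^{K_2}(1-j\mu)=\ell(K_2\mu)$, this gives \eqref{eq:target} with $\kappa=N'$.

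\emph{Step 3: the case $s\ge K_2/2$.}
Let $h=K_2-s\le s$ and $\nu=\lceil N'/h\rceil$. Then $\nu\ge N/(2K_2)\ge K_2^2qL$ and $h\nu\le N$, so $(h-1)\nu\le N-qK_2L$. We can thus partition $[N]\setminus D$ into blocks $B_1,\dots,B_h$ such that the first $h-1$ blocks have size $\nu$ and avoid every $D_m$, and $|B_h|\le\nu$. Write
\[
J_l=(J,W_{B_1\cup\dots\cup B_l}),\qquad 0\le l\le h .
\]

For $i\in[s]$, choose $\nu$ demand vectors as follows. For each $l\in[h]$, user $i+l$ requests every file of $B_l$ at least once. All other users request a fixed file $n_0\in D$. Let $V_i$ collect the $\nu$ messages of the first mirror. Put $V_{\ge j}=(V_j,\dots,V_s)$, with $V_{\ge s+1}$ empty.

If $Y$ is one of the messages in $V_i$ and $j\le i$, then user $j$ decodes $W_{n_0}$ from it. So $H(Y\mid Z_j,W_{n_0})\le R_2-(1-\psi)$. Define
\[
\Sigma_l=\sum_{j=1}^sH(Z_{j+l},V_{\ge j}\mid J_l).
\]
There are $\binom{s+1}2$ pairs $j\le i$, and $J$ contains $W_{n_0}$. Hence
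\begin{equation}\label{eq:sigma0}
\Sigma_0\le\sum_{j=1}^sH(Z_j\mid J)+\binom{s+1}2\nu\,(R_2-1+\psi).
\end{equation}
For $0\le l<h$,
\begin{align*}
\Sigma_l+H(Z_{s+l+1}\mid J_l)
&=\sum_{j=1}^sH(V_{\ge j}\mid J_l)+\sum_{j=1}^{s+1}H(Z_{j+l}\mid V_{\ge j},J_l)\\
&\ge\sum_{j=1}^sH(Z_{j+l+1},V_{\ge j}\mid J_l)\\
&=sH(W_{B_{l+1}}\mid J_l)+\Sigma_{l+1}.
\end{align*}
The inequality drops the first term of the second sum, shifts its index, and conditions on $V_{\ge j}$ in place of $V_{\ge j+1}$. The last equality holds because user $j+l+1$ decodes $W_{B_{l+1}}$ from $V_j$.

Sum over $l$, and note that $\sum_lH(W_{B_{l+1}}\mid J_l)=H(W_{[N]}\mid J)$. By \eqref{eq:discount}, \eqref{eq:library} and \eqref{eq:sigma0},
\[
\binom{s+1}2\nu\,(R_2-1+\psi)-\binom h2\nu\psi+K_2\Phi(\psi)\ge s(N'-LR_2).
\]
Since $h\le s$, the coefficient of $\psi$ on the left is at least $\nu-K_2^2L\ge0$. Again we may replace $\psi$ by $\mu$. Now use the identity
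\[
\binom{s+1}2\bigl(\ell(K_2\mu)-1+\mu\bigr)-\binom h2\mu=h(s-K_2\mu).
\]
It holds because both sides are affine in $\mu$, equal $0$ at $K_2\mu=s$, and equal $h$ at $K_2\mu=s-1$. We get
\[
\binom{s+1}2\nu\,\delta\ge L\bigl(K_2(1-\mu)-sR_2\bigr)-K_2\varepsilon-(h\nu-N')(s-K_2\mu).
\]
As $0\le h\nu-N'<h$ and $0\le s-K_2\mu\le s$, this gives \eqref{eq:target} with $\kappa=\binom{s+1}2\nu$.

\emph{Step 4: conclusion.}
Checking the same two values of $K_2\mu$ shows that
\[
K_2(1-\mu)-s\,\ell(K_2\mu)=r_s(K_2\mu-s+1)=r_s(w-M_1/N).
\]
So \eqref{eq:target} becomes
\[
(\kappa+sL)\,\delta\ge r_sL(w-M_1/N)-K_2\varepsilon-K_2^2 .
\]
The lemma follows from $\delta\ge0$, $\kappa+sL\le K_2^2N$ and $r_sL/N\le K_2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:coded}}]
Since $N\ge K$, we have $N>2K_2^2$ for large $K_1$.

(a) The upper bound follows from \eqref{eq:upper}. For the lower bound, write
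\[
\Delta:=\overline R-K_1r(\tau)=R_1+K_1\delta+\lambda K_1M_1/N .
\]
All three terms are nonnegative, and $\lambda\ge1/K_2$. Take $q=\lceil\sqrt{K_1}\rceil$. For large $K_1$ we have $L\ge1$ and $N/L\le8K_2^3\sqrt{K_1}$. Dividing the inequality of Lemma~\ref{lem:coded} by $L$ gives
\[
\frac{16K_2^5}{\sqrt{K_1}}\,\Delta\ge wr_s-\frac{K_2^2}{L}.
\]
Finally, $\sqrt{K_1}/L\le8K_2^3K_1/N=O(1)$.

(b) Here $\delta=M_1=0$. Take $q=\lfloor\eta K_1\rfloor$ for a constant $\eta\in(0,1)$. Then $L\ge\lfloor1/(2K_2^2\eta)\rfloor$, which is at least $2K_2^2/(wr_s)$ if $\eta$ is small enough. Lemma~\ref{lem:coded} gives $R_1\ge q\,wr_s/(2K_2)=\Omega(K_1)$.
\end{proof}

\end{document}
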